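# Adaptive Algorithms with Sharp Pathwise Rates for Hierarchical Optimization under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-adaptive methods for minimax and bilevel optimization need not know the size of the gradient noise, but their guarantees require fresh unbiased samples. The theorems of Gong, Hao and Liu (2025) also require the noise to be bounded above and bounded away from zero. We replace these conditions by guarantees that hold for each realized sequence of oracle errors, even an adversarial one, and depend only on its partial sums. Our algorithms know no problem constant and nothing about the noise.

For nonconvex-strongly-concave minimax problems, if any $n$ consecutive errors sum to at most $\sigma\sqrt n$ in norm, the gradient norm after $T$ queries is
$$\widetilde O\Big(\sqrt{\sqrt\kappa L\Delta/T}+(\kappa L\Delta\sigma^2/T)^{1/4}+\kappa\sigma/\sqrt T\Big).$$
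This rate is optimal even for independent unbiased samples. We also prove a lower bound showing that the same algorithm is optimal among deterministic methods, up to logarithms, for every growth modulus of the partial sums at once. Heavy-tailed, Markovian, long-memory and biased noise are special cases of the upper bound, which extends to nonconvex-strongly-convex bilevel problems.

## 1 Introduction

In hierarchical optimization, the objective is defined through a second optimization problem. We study two standard forms. In the minimax problem
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=\max_{y\in\mathbb R^{d_y}}f(x,y),\tag{1}$$
$f$ is strongly concave in $y$. In the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{2}$$
$g$ is strongly convex in $y$. Neither problem is assumed convex in $x$.

Gong, Hao and Liu [1] solved both at the rate $\widetilde O(T^{-1/2}+\sqrt{\bar\sigma}\,T^{-1/4})$ without knowing the noise level $\bar\sigma$. Their Theorems 4.1 and 4.2 assume unbiased oracles, with upper-level noise whose norm lies in $[\underline\sigma,\bar\sigma]$ almost surely. The stated bounds contain a factor $(\bar\sigma/\underline\sigma)^4$, and the authors leave the removal of $\underline\sigma$ open. The optimal complexity of (1) for fresh unbiased gradients of bounded variance has since been determined [2, 3, 4].

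These results rely on the errors being martingale differences. That property fails for streams of dependent data, for long-memory measurement noise, and for rounding with error feedback. A user who does not know the size of the noise is unlikely to know its dependence structure. We therefore ask:

**Can one algorithm achieve sharp rates for hierarchical optimization when no model of the noise is available?**

We answer this with a quantity $\nu(B)$, the *noise profile*, which measures how well the realized errors average out over $B$ consecutive queries. Our contributions are the following.

- For (1), we give a deterministic algorithm that uses no problem constants and, for every error sequence, satisfies
$$\|\nabla\Phi(\hat x)\|\le\widetilde O\Big(\min_B\Big\{\sqrt{L\Delta B/T}+\sqrt\kappa\,\nu(B)\Big\}+\kappa\,\nu(T)\Big).$$
- We prove a matching lower bound for every growth modulus of the partial sums. For the modulus $n^H$, the optimal rate is $T^{-(1-H)/(3-2H)}$, and the dependence on the condition number $\kappa$ changes form at $H=1/2$.
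- We prove a pathwise bound for (2). Unlike [1], the algorithm needs neither the strong convexity constant nor the smoothness constant of $g$.

## 2 Related Work

**Minimax Optimization.** The deterministic complexity of (1) is $\widetilde\Theta(\sqrt\kappa L\Delta\epsilon^{-2})$ [5, 6, 7]. SAPD+ [8] has a stochastic term of order $\kappa\epsilon^{-4}$, which is necessary [3, 4]. Wu et al. [2] determine the bounded-variance complexity, up to logarithms and an initialization term, as
$$\sqrt\kappa L\Delta\epsilon^{-2}+\kappa L\Delta\sigma^2\epsilon^{-4}+\kappa^2\sigma^2\epsilon^{-2}.\tag{3}$$
We obtain (3) without unbiasedness, independence, or knowledge of the parameters. For unbiased noise with a finite $p$-th moment, [9, 10] reach the optimal power of $\epsilon$ with a factor $\kappa^{(2p-1)/(p-1)}$. Our bound gives $\kappa^{p/(2p-2)}$ in that case.

**Bilevel Optimization.** Nonasymptotic bounds with stochastic Hessian-vector products go back to [11, 12]. The tuning-free methods of [13] use exact oracles.

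**Adaptivity and Dependent Noise.** TiAda [14] is parameter-agnostic but assumes bounded stochastic gradients. Attia and Koren [15] remove tuning from nonconvex SGD by grid search and validation, and our outer loop follows that idea. In single-level problems, Lu, Meng and De Sa [16] analyze SGD under a deterministic condition on averages of consecutive errors, which is the closest precedent we know for our noise model. Unknown mixing times are treated in [17], and long-range dependence in [18].

## 3 Preliminaries

**Notations.** Norms are Euclidean. For a sequence $(a_t)$ and an interval $I$ of integers, $a(I)=\sum_{t\in I}a_t$. The letters $C,c$ denote positive absolute constants.

The algorithms take a budget $T$ and an integer $\Lambda\ge\max\{2,\log_2T\}$, by default $\Lambda=\lceil\log_2^2T\rceil$. We write $a\lesssim b$, or $a=\widetilde O(b)$, for $a\le\Lambda^Cb$. Set
$$K=2^\Lambda,\qquad\iota=K^{-4},\qquad\mathcal G=\{2^j:j\in\mathbb Z,\ |j|\le3\Lambda\},\qquad M=\lceil\Lambda^{c_0}\sqrt\kappa\rceil.$$
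Here $c_0$ is a large absolute constant, and $M$ is used only in the analysis. The constants in Section 5 and Appendices B–D do not depend on $c_0$. Our upper bounds assume $T\ge M$. This forces $\Lambda\ge c_0$, so in their proofs $\Lambda$ exceeds any required absolute constant.

**Settings.** The starting point is the origin, and $\Phi(0)-\inf\Phi\le\Delta$. Each round consists of one oracle query. Rounds left over at the end are spent at the origin. The errors are arbitrary and may depend on the whole history.

### 3.1 Assumptions for Minimax Optimization

In round $t$, the query $(x,y)$ returns $\nabla f(x,y)+e_t$.

**Assumption 3.1.** $f$ is $L$-smooth and $\mu$-strongly concave in $y$, with $\kappa=L/\mu$. The numbers $L$, $1/\mu$, $\Delta^{\pm1}$ and $\|\nabla f(0,0)\|$ are at most $K$.

**Remark:** The second sentence fixes the range of the grid. With the default $\Lambda$ we have $K\ge T^{\log_2T}$, so it holds once $T$ exceeds a subpolynomial function of these numbers.

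### 3.2 Assumptions for Bilevel Optimization

**Assumption 3.2.** $f$ is $L$-smooth with $\|\nabla_yf\|\le l_{f,0}$. The function $g$ is $C^2$, $l_{g,1}$-smooth and $\mu$-strongly convex in $y$, and $\nabla^2_{xy}g,\nabla^2_{yy}g$ are $l_{g,2}$-Lipschitz. Put
$$\kappa=l_{g,1}/\mu,\qquad L_f=(1+\kappa)(L+l_{f,0}l_{g,2}/\mu),\qquad L_F=(1+\kappa)L_f.$$
The numbers $l_{g,1}$, $1/\mu$, $l_{f,0}^{\pm1}$, $L_F^{\pm1}$, $\Delta^{\pm1}$ and $\|\nabla_yg(0,0)\|$ are at most $K$.

By [11, Lemma 2.2], $\Phi$ is $L_F$-smooth, and $\bar\nabla f=\nabla_xf-\nabla^2_{xy}g[\nabla^2_{yy}g]^{-1}\nabla_yf$ satisfies
$$\|\bar\nabla f(x,y)-\nabla\Phi(x)\|\le L_f\|y-y^*(x)\|.\tag{4}$$
A query is a triple $(x,y,v)$ with $\|v\|\le1$. It returns $\nabla f$, $\nabla_yg$ and $(\nabla^2_{xy}g\,v,\nabla^2_{yy}g\,v)$ at $(x,y)$, with errors $e^f_t$, $e^g_t$ and $e^h_t$. For the analysis we combine them into
$$e_t=\big(\kappa e^f_t,\ (L_f/\mu)e^g_t,\ (\kappa l_{f,0}/\mu)e^h_t\big).\tag{5}$$

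### 3.3 The Noise Profile

**Definition 3.3.** The *variation* of an interval $J$ of rounds is
$$V(J)=\max\Big(\sum_i\|e(I_i)\|^2\Big)^{1/2},$$
where the maximum is over families of at most $M$ disjoint subintervals of $J$. Call $J$ *slow* if it splits into at most $M$ subintervals on each of which the query is constant. Let $W(B)$ be the least $w\ge0$ such that no interval of at most $B$ rounds contains $\Lambda$ disjoint slow intervals of variation greater than $w$. The *noise profile* is $\nu(B)=W(B)/B$.

Allowing $\Lambda-1$ exceptional intervals makes $\nu$ insensitive to isolated outliers. Since $W$ is nondecreasing,
$$\nu(B')\le(B/B')\,\nu(B)\qquad\text{for }B'\le B.\tag{6}$$

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\omega(u)/u$ nonincreasing. Define
$$\nu_\omega(B)=\max_{m\in\mathbb N,\ 1\le m\le\sqrt\kappa}\frac{\sqrt m\,\omega(B/m)}{B}.$$
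This function is continuous and nonincreasing.

**Proposition 3.4.** The following bounds hold for all integers $B\in[M,T]$ simultaneously. Part (a) holds surely. Parts (b) and (c) hold with probability at least $1-T^22^{-\Lambda}$.

(a) If $\|e(I)\|\le\omega(|I|)$ for all intervals $I$, then $\nu(B)\lesssim\nu_\omega(B)$.

(b) If $(e_t)$ is a martingale difference sequence with $\mathbb E[\|e_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p$ for some $p\in(1,2]$, then $\nu(B)\lesssim\sigma B^{1/p-1}$.

(c) Suppose $e_t=\varphi(q_t,\xi_t)$, where $q_t$ is the query of a deterministic algorithm and $(\xi_t)$ is a Markov chain. Assume that from every state the chain is within total variation $1/4$ of its stationary law after $\tau$ steps. If $\|\varphi\|\le\sigma$ and each $\varphi(q,\cdot)$ has stationary mean zero, then $\nu(B)\lesssim\sigma\sqrt{\tau/B}+\sigma\tau\sqrt\kappa/B$.

## 4 Algorithms and Main Results

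### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** An accelerated lower-level solver with $B$ queries takes about $\sqrt\kappa$ steps. If partial sums grow like $\sigma\sqrt n$, the mean error in one step can be $\kappa^{1/4}\sigma/\sqrt B$. The sharp rate needs an effective error of $\sigma/\sqrt B$, so errors from different steps must cancel. The usual proof of this cancellation takes conditional expectations, which are unavailable here. A second difficulty is that only sums over consecutive rounds are controlled. Discarding the answers from an inner loop would destroy the cancellation.

**Algorithm Design.** We replace the mirror step of an accelerated method by a sum of gradient steps, one restarted on each dyadic interval. This produces a negative square at every time scale, and these squares absorb the errors. We also average over all inner iterates, so that each step uses a full interval of rounds.

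The subroutines act on a function $\psi(x,y)$ that is concave in $x$ and convex in $y$. The variable $x$ may be absent. A subroutine whose batch size is zero returns the origin.

> **Algorithm 1: Epoch.** Input: $\psi$, numbers $\ell\ge\lambda$, a point $(x,y_0)$, a budget $n$.
>
> Let $m=2^d$ be the least power of two with $m\ge\Lambda^2\sqrt{\ell/\lambda}$, and let $\mathcal D$ be the dyadic subintervals of $\{1,\dots,m\}$. Set $b=\lfloor n/(\Lambda m)\rfloor$, $\beta=30\ell$, $\eta=1/(4\beta(d+1))$ and $A_k=k(k+1)/2$.
>
> For $k=1,\dots,m$:
> 1. $w_k=y_0-\eta\sum_{I\in\mathcal D:\,k\in I}\ \sum_{i\in I,\ i<k}i\,\hat g_i$.
> 2. $p_k=(A_{k-1}y_{k-1}+kw_k)/A_k$.
> 3. Repeat $\Lambda$ times: average $b$ answers for $\nabla\psi(x,p_k)$ to get $(u_x,u_y)$, and set $x\leftarrow x+u_x/(5\ell)$.
> 4. Let $\hat g_k$ be the mean of these $\Lambda$ vectors $u_y$, and set $y_k=p_k-\hat g_k/\beta$.
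>
> Return $(x,y_m)$.

We use three further routines.

- **Run$(\psi,\ell,\lambda,n)$** chains epochs from the origin, each with budget $\lfloor n/(12\Lambda)\rfloor$. It first performs $6\Lambda$ epochs on $\psi_0=\psi$, ending at $(\hat x_0,\hat y_0)$. For $s=1,\dots,S=\log_2(\ell/\lambda)$, it then sets $\lambda_s=2^s\lambda$ and $\psi_s=\psi_{s-1}+\frac{\lambda_s}2\|y-\hat y_{s-1}\|^2$. One epoch on $\psi_s$ with parameters $(\ell,\lambda_s)$ gives $(\hat x_s,\hat y_s)$. The output is $(\hat x_S,\hat y_S)$.
- **Measure** repeats one query for $2\Lambda-1$ batches of a given size. Around each batch mean it takes the smallest ball containing $\Lambda$ of the means, and it returns the center with the smallest radius.
- **Solve$(\psi,B)$** executes Run$(\psi,\ell,\lambda,n)$ $\Lambda$ times for each pair $\lambda\le\ell$ in $\mathcal G$. It measures $\nabla\psi$ at each output with batch size $n$, and returns the output with the smallest measured norm. Here $n$ is the largest integer for which these budgets total at most $B$.

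Both problems share the following outer loop. The routines Dir, Polish and Grad are specified below, and their last argument is a budget.

> **Algorithm 2: Path-Minimax / Path-BiO.** Input: $T,\Lambda$. Set $T'=\lfloor T/(30\Lambda^2)\rfloor$ and $\mathcal C=\{0\}$.
>
> For each $\ell\in\mathcal G$ and each power of two $B\in[1,T']$:
> 1. Set $z_0=0$. For $k=0,\dots,\lfloor T'/B\rfloor-1$, stopping if $\|z_k\|>K^2$, compute $G_k=\mathrm{Dir}(z_k,\ell,B)$ and $z_{k+1}=z_k-G_k/(2\ell)$.
> 2. Let $z$ be the iterate with the smallest $\|G_k\|$. Add $\mathrm{Polish}(z,\ell,T')$ to $\mathcal C$ if its norm is at most $K^5$.
>
> Return the $\hat x\in\mathcal C$ that minimizes $\|\mathrm{Grad}(\hat x,T')\|$.

The number of rounds is at most $(3(6\Lambda+1)(\Lambda+1)+1)T'\le T$.

Several ingredients are known. They include the proximal outer loop with an accelerated dual solver [5, 7], linear coupling [19], inexact models for max-functions [20], recursive regularization [21], and the median in Measure [22]. Learners on dyadic intervals are standard in adaptive online learning [23], and the dyadic splitting is that of the Rademacher–Menshov inequality. What we add is the use of dyadic restarts to cancel arbitrary errors (Lemmas 5.1 and 5.2).

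### 4.2 Adaptive Algorithm for Minimax Optimization

Let $\mathrm{Prox}(z,\ell,B)$ be the $x$-part of $\mathrm{Solve}(-f(x,y)-\ell\|x-z\|^2,B)$. Path-Minimax uses $\mathrm{Dir}=2\ell(z-\mathrm{Prox})$ and $\mathrm{Polish}=\mathrm{Prox}$. The routine $\mathrm{Grad}(x,B)$ computes $\hat y=\mathrm{Solve}(-f(x,\cdot),\lfloor B/3\rfloor)$ and spends the remaining budget measuring $\nabla_xf(x,\hat y)$.

**Theorem 4.1.** Let Assumption 3.1 hold. For every error sequence and every integer $B\in[M,T]$, the output of Path-Minimax satisfies
$$\|\nabla\Phi(\hat x)\|\lesssim\sqrt{\frac{L\Delta B}{T}}+\sqrt\kappa\,\nu(B)+\kappa\,\nu(T).$$

For a modulus $\omega$, put
$$\mathcal R_\omega(T)=\min_{\sqrt\kappa\le B\le T}\Big\{\sqrt{L\Delta B/T}+\sqrt\kappa\,\nu_\omega(B)\Big\}+\kappa\,\nu_\omega(T).$$
Suppose $T\ge M$ and $\|e(I)\|\le\omega(|I|)$ for all $I$. Then Theorem 4.1 and Proposition 3.4(a), applied at $\max\{M,\lceil B\rceil\}$, give $\|\nabla\Phi(\hat x)\|\lesssim\mathcal R_\omega(T)$. The next theorem shows that knowing $\omega$ and the problem constants would not help.

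**Theorem 4.2.** Let $\kappa=L/\mu$ exceed an absolute constant, let $\Delta>0$ and $T\ge\sqrt\kappa$, and let $\omega$ be a modulus. In sufficiently large dimensions, every deterministic $T$-query algorithm has an instance on which
$$\|\nabla\Phi(\hat x)\|\ge c\min\{\mathcal R_\omega(T),\sqrt{L\Delta}\}.$$
In this instance, $f$ is $L$-smooth and $\mu$-strongly concave in $y$, $\Phi(0)-\inf\Phi\le\Delta$, $\|\nabla f(0,0)\|\le\sqrt{L\Delta}$, and $\|e(I)\|\le\omega(|I|)$ for all intervals $I$.

**Remark:** Suppose $\nu(B)\lesssim sB^{H-1}$ with $0\le H<1$. Balancing the first two terms of Theorem 4.1 over $B\in[M,T]$ gives
$$\|\nabla\Phi(\hat x)\|\lesssim\sqrt{\frac{\sqrt\kappa L\Delta}{T}}+(\sqrt\kappa\,s)^{\frac1{3-2H}}\Big(\frac{L\Delta}{T}\Big)^{\frac{1-H}{3-2H}}+\frac{\kappa s}{T^{1-H}}.\tag{7}$$
Under the assumptions of [1], Proposition 3.4(b) applies with $p=2$ and $\sigma^2=\bar\sigma_x^2+\sigma_y^2$. Then (7) is the rate in the abstract. It holds with high probability, involves no lower bound on the noise, and matches (3).

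For $\omega(n)=\sigma n^H$ we have $s=\sigma\kappa^{\max\{1-2H,0\}/4}$. Up to logarithms, this covers additive fractional Gaussian noise of Hurst index $H$. Rounding with bounded error feedback has $H=0$, and the rate becomes $T^{-1/3}$. Adding any bias of norm at most $b$ raises $\nu$ by at most $b$, because $V$ is a seminorm.

*Table 1: Leading term, as $\epsilon\to0$, of the number of queries used by Path-Minimax to reach $\|\nabla\Phi\|\le\epsilon$. The factor $L\Delta\epsilon^{-2}$ and logarithms are omitted. The algorithm is the same in every row.*

| Errors | Leading term | Matching lower bound |
|---|---|---|
| Unbiased, variance $\sigma^2$ | $\kappa\sigma^2/\epsilon^2$ | [2, 3, 4] |
| Unbiased, $p$-th moment $\sigma^p$ | $(\sqrt\kappa\sigma/\epsilon)^{p/(p-1)}$ | not addressed here |
| Markovian, mixing time $\tau$ | $\kappa\tau\sigma^2/\epsilon^2$ | not addressed here |
| Adversarial, modulus $\sigma n^H$, $\frac12\le H<1$ | $(\sqrt\kappa\sigma/\epsilon)^{1/(1-H)}$ | Theorem 4.2 |
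| Adversarial, modulus $\sigma n^H$, $0\le H\le\frac12$ | $\sqrt\kappa\,(\kappa^{1/4}\sigma/\epsilon)^{1/(1-H)}$ | Theorem 4.2 |

### 4.3 Adaptive Algorithm for Bilevel Optimization

Path-BiO uses $\mathrm{Dir}(z,\ell,B)=\mathrm{Grad}(z,B)$, and Polish returns $z$ unchanged. The routine $\mathrm{Grad}(x,B)$ has three stages, each with budget $\lfloor B/3\rfloor$.

1. Apply Solve to $g(x,\cdot)$, obtaining $\hat y$.
2. Apply Solve to $\psi(v)=\frac12v^\top\nabla^2_{yy}g(x,\hat y)v-v^\top\nabla_yf(x,\hat y)$, obtaining $\hat v$. Here Solve also ranges over a radius $r\in\mathcal G$. A run queries the direction $v/r$ and multiplies the returned product by $r$. It aborts and returns $0$ if it needs a point with $\|v\|>r$.
3. Measure $\nabla_xf(x,\hat y)-\nabla^2_{xy}g(x,\hat y)\hat v$.

Measurements at a fixed $v$ use the direction $v/\|v\|$, or $0$ if $v=0$, and multiply the product by $\|v\|$.

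**Theorem 4.3.** Let Assumption 3.2 hold, and let $\nu$ be the profile of (5). For every error sequence and every integer $B\in[M,T]$ such that $\max\{\nu(B),\nu(T)\}\le\kappa l_{f,0}\Lambda^{-c_0}$, the output of Path-BiO satisfies
$$\|\nabla\Phi(\hat x)\|\lesssim\sqrt{\frac{L_F\Delta B}{T}}+\nu(B)+\nu(T).$$

**Remark:** If $\nu(B)\lesssim sB^{H-1}$ and $\epsilon\le\kappa l_{f,0}$, an $\epsilon$-stationary point therefore costs
$$\widetilde O\Big(\big(1+L_F\Delta\epsilon^{-2}\big)\big(\sqrt\kappa+(s/\epsilon)^{1/(1-H)}\big)\Big)$$
queries. With the noise levels of [1], even if they bound only the variances, we may take $H=1/2$ and $s=\kappa\sigma_f+L_f\sigma_{g,1}/\mu+\kappa l_{f,0}\sigma_{g,2}/\mu$. This gives the noise-adaptive rate of their Theorem 4.2 without a noise lower bound and without knowing $\mu$ or $l_{g,1}$.

## 5 Theoretical Analysis

### 5.1 Acceleration with Dyadic Restarts

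The first lemma takes the place of the martingale argument. The learner sees only $\gamma_k+\gamma'_k$, while its regret is measured against $\gamma_k$.

**Lemma 5.1.** Let $m=2^d$ and $\eta>0$. For arbitrary vectors $\gamma_k,\gamma'_k$, set $w_k=w_0-\eta\sum_{I\in\mathcal D:\,k\in I}\sum_{i\in I,\,i<k}(\gamma_i+\gamma'_i)$. Then for every $u$,
$$\sum_{k=1}^m\langle\gamma_k,w_k-u\rangle+\frac\eta4\sum_{I\in\mathcal D}\|\gamma(I)\|^2\le\frac{\|u-w_0\|^2}\eta+\frac{\eta(d+1)}2\sum_{k=1}^m\|\gamma_k\|^2+\eta d^2\sum_{I\in\mathcal D}\|\gamma'(I)\|^2.$$

For a strongly concave-strongly convex $\psi$, write
$$x(y)=\arg\max_x\psi(x,y),\qquad h(y)=\psi(x(y),y),\qquad y^\circ=\arg\min h.$$
The *distance* of a point $(x,y)$ is $\|y-y^\circ\|+\|x-x(y)\|$.

**Lemma 5.2.** Let $\psi$ be $5\ell$-smooth, $\ell$-strongly concave in $x$ and $\lambda$-strongly convex in $y$, where $\lambda\le\ell$ lie in $\mathcal G$. Suppose Epoch has $b\ge1$ and $m\le M$, and its errors in $\nabla\psi$ have variation at most $V$. The distances $D$ and $D_+$ of its input and output satisfy
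$$D_+\le\frac D4+\frac{\Lambda^CV}{\lambda n},\qquad\text{and}\qquad\max_k\|p_k-y_0\|\lesssim D+\frac V{\lambda n}.$$

Call $\psi$ *admissible* for $(\ell,\lambda)\in\mathcal G^2$ if $1\le\ell/\lambda\le4\kappa$, $\|\nabla\psi(0)\|\le K^7$, and $\psi$ is $3\ell$-smooth, $\ell$-strongly concave in $x$ and $\lambda$-strongly convex in $y$.

**Lemma 5.3.** Let $\psi$ be admissible for $(\ell,\lambda)$, and let $n\ge48\Lambda^4\sqrt\kappa$. Then Run$(\psi,\ell,\lambda,n)$ occupies a slow interval. If its errors in $\nabla\psi$ have variation at most $V$, its output satisfies $\|\nabla\psi\|\lesssim V/n+\iota$. Moreover, all its queries satisfy $\lambda\|y\|\lesssim\|\nabla\psi(0)\|+V/n+\iota$.

**Lemma 5.4.** Suppose the errors in the queried quantity are the images of $e_t$ under a fixed linear map of norm at most $a$.

(i) A call to Measure with batch size $n$, executed within $B$ consecutive rounds, has error at most $3aW(B)/n$.

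(ii) If $\psi$ is admissible for some pair and $B\ge M/\Lambda^4$, the output of Solve$(\psi,B)$ satisfies $\|\nabla\psi\|\lesssim a\nu(B)+\iota$.

### 5.2 Proof Sketch of Theorems 4.1–4.3

The upper level needs only a bound for inexact gradient descent.

**Lemma 5.5.** Let $\ell\ge1/K$ and $P(0)-\inf P\le\Delta\le K$. Suppose that $P(z')\le P(z)+\langle\nabla P(z),z'-z\rangle+\ell\|z'-z\|^2$ for all $z,z'$. If $\|G_k-\nabla P(z_k)\|\le\delta$ throughout step 1 of Algorithm 2, then the selected iterate satisfies
$$\|\nabla P(z)\|\le3\sqrt{\ell\Delta/N}+4\delta,\qquad N=\lfloor T'/B\rfloor.$$

For minimax problems, $P$ is a Moreau envelope of $\Phi$. A residual $\varrho$ in the proximal subproblem perturbs $\nabla P$ by only $O(\sqrt\kappa\varrho)$. Passing from $\nabla P$ to $\nabla\Phi$ costs $O(\kappa\varrho)$, but that step has the large budget $T'$. This explains the two noise terms in Theorem 4.1. For bilevel problems, $P=\Phi$.

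For the lower bound, the adversary withholds each new coordinate of a long chain and returns the withheld amounts later. The repayment keeps all partial sums of the errors small. The appendices give the full proofs.

## 6 Conclusion

Sharp noise-adaptive rates for hierarchical optimization do not require a probabilistic model of the noise. For minimax problems, the growth of the partial sums of the errors determines the optimal rate, and one algorithm attains it for every modulus.

The results have limitations. Our methods use nested loops and return one selected point, whereas [1] bounds the average gradient norm along a single-loop trajectory. The logarithmic factors are large, and we make no claim about practical performance. We have not shown that the bilevel bound is optimal in $\kappa$.

## Appendix A. Proof of Proposition 3.4

**(a)** Order disjoint subintervals of a window of length $B$ by decreasing length. The $i$-th has length at most $B/i$. Hence
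$$W(B)^2\le\sum_{i\le M}\omega(B/i)^2\le(B\nu_\omega(B))^2\sum_{i\le M}\frac1{\min\{i,\lfloor\sqrt\kappa\rfloor\}}\lesssim(B\nu_\omega(B))^2.$$

**(b)** Extend the errors by zero after round $T$. Let $2^j$ be the least power of two that is at least $B$. For a stopping time $\tau$, consider $J=(\tau,\tau+2^j]$ and its dyadic subintervals. Each subinterval of $J$ is a disjoint union of at most $2(j+1)$ dyadic ones. By Cauchy–Schwarz and $p\le2$,
$$V(J)^p\le2(j+1)\sum_{I\text{ dyadic}}\|e(I)\|^p.$$
The standard inequality $\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+2\|v\|^p$ gives the von Bahr–Esseen bound $\mathbb E[\|e(I)\|^p\mid\mathcal F_\tau]\le2|I|\sigma^p$. Thus $\mathbb E[V(J)^p\mid\mathcal F_\tau]\le8(j+1)^2B\sigma^p$. For $w=(16(j+1)^2B)^{1/p}\sigma$, we get $\Pr(V(J)>w\mid\mathcal F_\tau)\le1/2$.

Fix a window $(\tau_0,\tau_0+B]$, and let $\tau_i$ be the first $t$ with $V((\tau_{i-1},t])>w$. If the window contains $\Lambda$ disjoint intervals of variation greater than $w$, then $\tau_i-\tau_{i-1}\le B$ for all $i\le\Lambda$. This has probability at most $2^{-\Lambda}$. A union bound over at most $T^2$ windows proves the claim.

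**(c)** Let $\tau'=\Lambda\tau$. After $\tau'$ steps, the total variation distance to stationarity is at most $2^{-\Lambda}\le1/T$. Put $\tilde e_t=\varphi(q_{t-\tau'+1},\xi_t)$ for $t>\tau'$, and $\tilde e_t=0$ otherwise. Then $\|\mathbb E[\tilde e_t\mid\mathcal F_{t-\tau'}]\|\le2\sigma/T$.

After subtracting these conditional means, each residue class modulo $\tau'$ is a martingale difference sequence bounded by $2\sigma$. By [24, Theorem 3.5], a sum of $k$ such terms has norm at least $u$ with probability at most $2\exp(-u^2/(8k\sigma^2))$. Take $u=4\sigma\sqrt{k\Lambda}$ and a union bound over the first and last index. Summing over classes with Cauchy–Schwarz gives $\|\tilde e(I)\|\lesssim\sigma\sqrt{\tau|I|}$ for all $I$, with the stated probability.

On a slow interval $J$, the sequences $e$ and $\tilde e$ differ in at most $M\tau'$ rounds. Therefore $V(J)\lesssim\sigma\sqrt{\tau|J|}+\sigma\tau\sqrt\kappa$. ∎

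## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 5.1

For each $I\in\mathcal D$,
$$\sum_{i,k\in I,\ i<k}\langle\gamma_k,\gamma_i\rangle=\tfrac12\|\gamma(I)\|^2-\tfrac12\sum_{k\in I}\|\gamma_k\|^2,$$
and each index lies in $d+1$ dyadic intervals.

For $|I|\ge2$, let $I^-,I^+$ be the left and right halves of $I$, and let $n_I\le d$ count the dyadic intervals containing $I$. A pair $i<k$ has $i\in I^-$ and $k\in I^+$ for exactly one $I$, and it then lies in exactly $n_I$ dyadic intervals. Writing $[m]=\{1,\dots,m\}$, we obtain
$$\begin{aligned}\sum_k\langle\gamma_k,w_k-u\rangle={}&\langle\gamma([m]),w_0-u\rangle-\frac\eta2\sum_I\|\gamma(I)\|^2+\frac{\eta(d+1)}2\sum_k\|\gamma_k\|^2\\&-\eta\sum_{|I|\ge2}n_I\langle\gamma(I^+),\gamma'(I^-)\rangle.\end{aligned}$$
The first term is at most $\frac\eta4\|\gamma([m])\|^2+\|u-w_0\|^2/\eta$. Each term of the last sum contributes at most $\frac\eta4\|\gamma(I^+)\|^2+\eta d^2\|\gamma'(I^-)\|^2$. The intervals $[m]$ and $I^+$ are all distinct, so the lemma follows. ∎

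### B.2 Proof of Lemma 5.2

Note that $d\le6\Lambda$ and that $x(\cdot)$ is $5$-Lipschitz. Let $x_{k,0},\dots,x_{k,\Lambda}$ be the values of $x$ during step $k$, and let $\operatorname{avg}$ denote the mean over $s=0,\dots,\Lambda-1$. Define
$$\tilde h_k=\operatorname{avg}\psi(x_{k,s},p_k),\qquad g_k=\operatorname{avg}\nabla_y\psi(x_{k,s},p_k),\qquad\bar e_k=\hat g_k-g_k,$$
$$\chi_k^2=\operatorname{avg}\|x_{k,s}-x(p_k)\|^2+\|x_{k,\Lambda}-x(p_k)\|^2,\qquad\pi_k^2=\operatorname{avg}\|x_{k,s}-x(y_{k-1})\|^2.$$
Let $\zeta_k$ be the largest norm of a batch-mean error in step $k$, and put $\theta=V/b$. The vector $\bar e_k$ is the mean $y$-error over all rounds of step $k$. Hence, for any disjoint intervals $I_i$ of steps,
$$\|\bar e_k\|\le\zeta_k,\qquad\sum_k\zeta_k^2\le\theta^2,\qquad\sum_i\|\bar e(I_i)\|^2\le\theta^2.\tag{8}$$
Also $b\ge n/(2\Lambda m)$, so
$$\theta/\sqrt{\lambda\ell}\lesssim V/(\lambda n).\tag{9}$$

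**Step 1: coupling.** Strong concavity gives
$$\psi(x,y)+\tfrac\ell2\|x-x(y)\|^2\le h(y)\le\psi(x,y)+\tfrac1{2\ell}\|\nabla_x\psi(x,y)\|^2.$$
Moreover, $\|\nabla_x\psi(x,y)\|^2\le25\ell^2(\|x-x(p_k)\|^2+\|y-p_k\|^2)$. Take $x=x_{k,s}$, use convexity and smoothness in $y$, and average over $s$. This yields
$$\tfrac\ell2\operatorname{avg}\|x_{k,s}-x(y)\|^2\le h(y)-\tilde h_k-\langle g_k,y-p_k\rangle\le\tfrac\beta2\|y-p_k\|^2+13\ell\chi_k^2.$$
Apply the upper bound at $y_k$, and the lower bound at $y_{k-1}$ and $y^\circ$:
$$h(y_k)\le\tilde h_k+\frac{\|\bar e_k\|^2-\|g_k\|^2}{2\beta}+13\ell\chi_k^2,$$
$$A_k\tilde h_k\le A_{k-1}h(y_{k-1})+kh(y^\circ)+k\langle g_k,w_k-y^\circ\rangle-\tfrac\ell2A_{k-1}\pi_k^2.$$
Telescoping, with $A_k\le m^2$ and (8), gives
$$\begin{aligned}A_m(h(y_m)-h(y^\circ))\le\frac{m^2\theta^2}{2\beta}+\sum_k\Big[&k\langle g_k,w_k-y^\circ\rangle-\frac{A_k}{2\beta}\|g_k\|^2\\&-\frac\ell2A_{k-1}\pi_k^2+13\ell A_k\chi_k^2\Big].\end{aligned}\tag{10}$$

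**Step 2: tracking.** Let $\rho_k=\|x_{k,0}-x(p_k)\|$. An exact ascent step contracts by $4/5$, so $\|x_{k,s}-x(p_k)\|\le(4/5)^s\rho_k+\zeta_k/\ell$. Therefore
$$\chi_k^2\le C(\rho_k^2/\Lambda+\zeta_k^2/\ell^2).$$
Since $p_1=y_0$, we have $\rho_1\le D$. For $k\ge2$, pass from $x_{k,0}=x_{k-1,\Lambda}$ through $x(p_{k-1})$ and $x(y_{k-1})$ to $x(p_k)$. Minkowski's inequality gives $\|x(y_{k-1})-x(p_k)\|\le\pi_k+\chi_k$, and hence
$$\rho_k\le\chi_{k-1}+5(\|g_{k-1}\|+\zeta_{k-1})/\beta+\pi_k+\chi_k.$$
Using $A_k\le3A_{k-1}$ for $k\ge2$, we get
$$\sum_kA_k\chi_k^2\le\frac C\Lambda\Big[D^2+\sum_k\Big(A_k\chi_k^2+A_{k-1}\pi_k^2+\frac{A_k\|g_k\|^2}{\ell^2}\Big)\Big]+\frac{Cm^2\theta^2}{\ell^2}.$$
For large $\Lambda$ this implies
$$14\ell\sum_kA_k\chi_k^2\le\ell D^2+\sum_k\Big(\frac\ell2A_{k-1}\pi_k^2+\frac{A_k}{4\beta}\|g_k\|^2\Big)+\frac{Cm^2\theta^2}\ell.\tag{11}$$

**Step 3: cancellation.** Apply Lemma 5.1 with $\gamma_k=kg_k$, $\gamma'_k=k\bar e_k$, $w_0=y_0$ and $u=y^\circ$. Since $\gamma'(I)=\sum_{j=1}^m\bar e(I\cap[j,m])$, its norm is at most $m\|\bar e(I')\|$ for some subinterval $I'\subseteq I$. Applying (8) at each dyadic level gives
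$$\sum_I\|\gamma'(I)\|^2\le(d+1)m^2\theta^2.$$
The choice of $\eta$ ensures $\eta(d+1)k^2/2\le A_k/(4\beta)$. Combining the lemma with (10) and (11),
$$A_m(h(y_m)-h(y^\circ))+\ell A_m\chi_m^2+\frac\eta4\sum_I\|\gamma(I)\|^2\le Z:=C\Big(\Lambda\ell D^2+\frac{\Lambda^2m^2\theta^2}\ell\Big).\tag{12}$$

The function $h$ is $\lambda$-strongly convex, and $A_m\ge m^2/2$. Using the interval $I=\{m\}$ for the last bound, (12) yields
$$\|y_m-y^\circ\|^2\le\frac{4Z}{\lambda m^2},\qquad\chi_m^2\le\frac{2Z}{\ell m^2},\qquad\|g_m\|^2\le\frac{4Z}{\eta m^2}.$$
Also $\|x_{m,\Lambda}-x(y_m)\|\le\chi_m+5(\|g_m\|+\theta)/\beta$. Thus
$$D_+^2\le\frac{C\Lambda Z}{\lambda m^2}\le\frac{CD^2}{\Lambda^2}+\frac{C\Lambda^3\theta^2}{\lambda\ell}.$$
Together with (9), this proves the first claim.

**Step 4: the queries.** Let $D'=D+V/(\lambda n)$ and $\hat\gamma_k=k\hat g_k$. By (9), $m\theta\lesssim\ell D'$ and $Z\lesssim\ell D'^2$. Step 3 then gives $\|\hat\gamma(I)\|\lesssim\ell D'$ for dyadic $I$, and hence for every interval $I$. In particular, $\|w_k-y_0\|\lesssim D'$. Unrolling the updates gives
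$$A_kp_k=\sum_{i\le k}iw_i-\frac1{2\beta}\sum_{i<k}(i+1)\hat\gamma_i.$$
The last sum is a sum of $k$ terms of the form $\hat\gamma(I)$. Hence $\|p_k-y_0\|\lesssim D'$. ∎

### B.3 Proof of Lemma 5.3

There are at most $12\Lambda$ epochs, each with $m\le4\Lambda^2\sqrt\kappa$. Thus $b\ge1$ in every epoch, and the run has at most $48\Lambda^4\sqrt\kappa\le M$ batches. Its interval is therefore slow.

Each $\psi_s$ is $5\ell$-smooth and $\lambda_s$-strongly convex in $y$, and all have the same map $x(\cdot)$. Let $h_s$ and $y_s^\circ$ be the corresponding $h$ and $y^\circ$. Let $D_s$ be the distance of $(\hat x_s,\hat y_s)$ for $\psi_s$. By Lemma 5.2, an epoch on $\psi_s$ satisfies $D_+\le D/4+\vartheta/\lambda_s$, where $\vartheta=\Lambda^CV/n+\iota$.

By strong monotonicity, the distance of the origin is at most $2\|\nabla\psi(0)\|/\lambda$. After $6\Lambda$ epochs,
$$\lambda D_0\le2K^7K^{-12}+\tfrac43\vartheta\le2\vartheta.$$
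Adding $h_s(y_s^\circ)\le h_s(y_{s-1}^\circ)$ and $h_{s-1}(y_{s-1}^\circ)\le h_{s-1}(y_s^\circ)$ shows that $\|y_s^\circ-\hat y_{s-1}\|\le\|y_{s-1}^\circ-\hat y_{s-1}\|$. So stage $s$ starts at distance at most $D_{s-1}$. It follows that $\lambda_sD_s\le\frac12\lambda_{s-1}D_{s-1}+\vartheta$, and by induction $\lambda_sD_s\le2\vartheta$.

Since $\|\hat y_i-\hat y_{i-1}\|\le D_i+D_{i-1}$,
$$\|y_S^\circ-\hat y_{s-1}\|\le2\sum_{i\ge s-1}D_i\le16\vartheta/\lambda_s.$$
At the saddle point of $\psi_S$, the gradient of $\psi$ is $(0,-\sum_s\lambda_s(y_S^\circ-\hat y_{s-1}))$, which has norm at most $16S\vartheta$. The output lies within $6D_S\le12\vartheta/\ell$ of that point. Its gradient norm is therefore at most $(16S+36)\vartheta$.

Finally, these estimates bound both $D$ and $\|y_0\|$ by $C(\|\nabla\psi(0)\|+\vartheta)/\lambda$ at the start of every epoch. The second part of Lemma 5.2 gives the bound on the queries. ∎

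### B.4 Proof of Lemma 5.4

(i) Each batch is slow, so at least $\Lambda$ of the $2\Lambda-1$ means are within $\delta=aW(B)/n$ of the true value. The ball of radius $2\delta$ around one of these contains all of them. The selected ball therefore has radius at most $2\delta$. It contains $\Lambda$ means, at least one of which is accurate. Its center is within $3\delta$ of the true value.

(ii) We have $n\ge B/\Lambda^C\ge48\Lambda^4\sqrt\kappa$ when $c_0$ is large. The $\Lambda$ runs with an admissible pair occupy disjoint slow intervals, so one has variation at most $W(B)$. By Lemma 5.3, its output has gradient norm $\lesssim a\nu(B)+\iota$. By (i), the selection increases this by at most $6aW(B)/n\lesssim a\nu(B)$. ∎

### B.5 Proof of Lemma 5.5

Write $g_k=\nabla P(z_k)$. Each step gives $P(z_{k+1})\le P(z_k)+(\delta^2-\|g_k\|^2)/(4\ell)$.

Suppose that every evaluated iterate has $\|g_k\|>2\delta$. Then $\sum_k\|g_k\|^2\le16\ell\Delta/3$ and $\|z_{k+1}-z_k\|\le3\|g_k\|/(4\ell)$. All iterates thus have norm at most $\sqrt{3N\Delta/\ell}\le K^2$. So all $N$ steps are taken, and $\min_k\|g_k\|\le3\sqrt{\ell\Delta/N}$.

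In every case, then, some evaluated iterate has $\|g_k\|\le\max\{2\delta,3\sqrt{\ell\Delta/N}\}$. Selecting by $\|G_k\|$ adds at most $2\delta$. ∎

## Appendix C. Proof of Theorem 4.1

Let $\ell\in\mathcal G\cap[L,2L)$ and $\lambda\in\mathcal G\cap(\mu/2,\mu]$. Let $B'$ be the largest power of two not exceeding $\min\{B,T'\}$. Then $B'\ge B/\Lambda^3$ and $T'\ge T/\Lambda^3$. By (6),
$$\nu(B')\le\Lambda^3\nu(B),\qquad\nu(T')\le\Lambda^3\nu(T),\qquad\text{and also}\quad1/\lfloor T'/B'\rfloor\lesssim B/T.\tag{13}$$
Terms of size $K^2\iota$ are absorbed in the claimed bound, since $K^2\iota\le\sqrt{L\Delta/T}$. Note also that $\kappa\le K^2$.

**The proximal step.** The function $\Phi$ is $L$-weakly convex. Let $P(z)=\min_x\{\Phi(x)+\ell\|x-z\|^2\}$, with minimizer $x_z$. Then $\nabla P(z)=2\ell(z-x_z)$ and $P(0)-\inf P\le\Delta$. Using $x_z$ as a trial point for $P(z')$ gives the quadratic upper bound required in Lemma 5.5.

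For $\|z\|\le K^2$, the function $\psi=-f-\ell\|x-z\|^2$ is admissible for $(\ell,\lambda)$. Write its saddle point as $(x_z,y_z)$. For any $(x,y)$, let $\varrho=\|\nabla\psi(x,y)\|$ and $Q=\ell\|x-x_z\|^2+\mu\|y-y_z\|^2$. Strong monotonicity gives $Q\le\varrho\sqrt{Q/\mu}$, and therefore
$$\|2\ell(z-x)-\nabla P(z)\|\le3\sqrt\kappa\,\varrho.\tag{14}$$
Strong concavity also gives
$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.\tag{15}$$
Since $\|\nabla_xf(x,y)-2\ell(z-x)\|\le\varrho$, we conclude that
$$\|\nabla\Phi(x)\|\le\|\nabla P(z)\|+5\kappa\varrho.\tag{16}$$

**A good candidate.** Consider the pass of Algorithm 2 with parameters $(\ell,B')$. By Lemma 5.4(ii) and (14), Lemma 5.5 applies with $\delta\lesssim\sqrt\kappa(\nu(B')+\iota)$. With (13), the selected iterate satisfies
$$\|\nabla P(z)\|\lesssim\sqrt{L\Delta B/T}+\sqrt\kappa\,\nu(B).$$
The polished point $x$ has $\varrho\lesssim\nu(T)+\iota$. By (16), it satisfies the bound of the theorem.

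If $x$ is discarded, then $\|x\|>K^5$, and (14) gives $\|\nabla P(z)\|+3\sqrt\kappa\varrho\ge2\ell\|x-z\|\ge K^4$. By (15), $\|\nabla\Phi(0)\|\le2K^3\le K^4$. In that case the candidate $0$ satisfies the bound instead.

**Selection.** For $\|x\|\le K^5$, the function $-f(x,\cdot)$ is admissible. By Lemma 5.4 and (15),
$$\|\mathrm{Grad}(x,T')-\nabla\Phi(x)\|\lesssim\kappa(\nu(T)+\iota)$$
for every candidate. The final selection loses at most twice this amount. ∎

## Appendix D. Proof of Theorem 4.3

We first show that, if $\|x\|\le K^2$, $B\ge M/\Lambda^3$ and $\nu:=\nu(B)\le\kappa l_{f,0}\Lambda^{3-c_0}$, then
$$\|\mathrm{Grad}(x,B)-\nabla\Phi(x)\|\lesssim\nu+K^2\iota.\tag{17}$$
Both subproblems are admissible for $\ell\in\mathcal G\cap[l_{g,1},2l_{g,1})$ and $\lambda\in\mathcal G\cap(\mu/2,\mu]$. All run budgets and measurement batch sizes $n$ satisfy $B\lesssim n$.

**Stage 1.** Lemma 5.4(ii) with $a=\mu/L_f$ gives $\|\nabla_yg(x,\hat y)\|\lesssim\mu\nu/L_f+\iota$. Hence
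$$L_f\|\hat y-y^*(x)\|\lesssim\nu+K^2\iota.\tag{18}$$

**Stage 2.** Put $\bar r=l_{f,0}/\mu$ and $\varrho(v)=\|\nabla\psi(v)\|$. By (5), the errors of a run with radius $r$ are images of $e_t$ under a fixed linear map of norm at most $(1+r/\bar r)/\kappa$.

By Lemma 5.3, there is an absolute constant $C_1$ with the following property. An unaborted run whose errors have variation $V$ queries only points with
$$\|v\|\le\Lambda^{C_1}(l_{f,0}+V/n+\iota)/\mu.$$
Choose $r\in\mathcal G\cap[3\Lambda^{C_1}\bar r,6\Lambda^{C_1}\bar r)$. Among the $\Lambda$ runs with parameters $(\ell,\lambda,r)$, one occupies an interval of variation at most $W(B)$. Its errors satisfy $V/n\lesssim\nu/\kappa$, so $V/n\le l_{f,0}$ for large $c_0$.

This run does not abort. If it did, we could continue it hypothetically with zero errors, which does not increase $V$. Since $\iota\le l_{f,0}$, the displayed bound would show that all its queries have norm at most $r$, a contradiction. Its output $v_0$ therefore satisfies $\varrho(v_0)\lesssim\nu/\kappa+\iota$.

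Every $v$ satisfies $\|v\|\le\bar r(1+\varrho(v)/l_{f,0})$. By Lemma 5.4(i), the measurement error at a candidate $v$ is at most
$$\Lambda^C\frac\nu\kappa\Big(2+\frac{\varrho(v)}{l_{f,0}}\Big)\le2\Lambda^C\frac\nu\kappa+\frac{\varrho(v)}2$$
for large $c_0$. Thus
$$\varrho(\hat v)\le3\varrho(v_0)+8\Lambda^C\nu/\kappa\lesssim\nu/\kappa+\iota.$$
In particular, $\varrho(\hat v)\le l_{f,0}$ and $\|\hat v\|\le2\bar r$.

**Stage 3.** The final measurement has error $\lesssim\nu/\kappa$. Replacing the exact solution of the linear system by $\hat v$ changes $\bar\nabla f(x,\hat y)$ by at most $\kappa\varrho(\hat v)$. Together with (4) and (18), this proves (17).

**Conclusion.** Choose $B'$ as in Appendix C, and take the outer parameter $\ell\in\mathcal G\cap[L_F,2L_F)$. By (13), the estimate (17) applies with the budgets $B'$ and $T'$. Also $K^2\iota\le\sqrt{L_F\Delta/T}$. Lemma 5.5 with $P=\Phi$ therefore gives a candidate with
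$$\|\nabla\Phi(z)\|\lesssim\sqrt{L_F\Delta B/T}+\nu(B).$$
All candidates have norm at most $K^2$, so by (17) the final selection adds $\lesssim\nu(T)+K^2\iota$. ∎

## Appendix E. Proof of Theorem 4.2

Dual paths between primal coordinates come from [6, 7], clipped links from [25], and the rotation argument from [26]. A separable correction like ours appears in [4]. We combine these with a variable path length and a delaying oracle.

### E.1 A Clipped Path

Let $\phi(t)=t^2/2$ for $|t|\le6$, and $\phi(t)=6|t|-18$ otherwise. For $y\in\mathbb R^m$, define
$$U_m(a,b,y)=\phi(y_1-a)+\frac1m\sum_{j<m}\phi\big(m(y_{j+1}-y_j)\big)+\phi(y_m-b)+\frac{\|y\|^2}{2m}.$$
First replace $\phi$ by $t^2/2$, and let $u$ be the minimizer for $(a,b)=(1,0)$. Summing all the optimality equations, and then those with index greater than $j$, gives
$$u_1+u_m+\frac1m\sum_iu_i=1,\qquad m(u_j-u_{j+1})=u_m+\frac1m\sum_{i>j}u_i.$$
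These identities force $u$ to be positive and nonincreasing, with $m(u_j-u_{j+1})\le\min\{1,2u_{j+1}\}$. Hence $1/3\le u_1\le\exp(2)u_m$, and every $u_j$ lies in $[1/23,1]$.

For general $(a,b)$, the quadratic minimizer is $y_j=au_j+bu_{m+1-j}$. If $|a|,|b|\le2$, all arguments of $\phi$ at this point lie in $[-6,6]$. The point therefore also minimizes the convex function $U_m$, and
$$\min_yU_m(a,b,y)=\tfrac{1-u_1}2(a^2+b^2)-u_mab.\tag{19}$$

### E.2 Two Instances

Both instances have a scale parameter $E>0$.

**Instance I.** Fix a nondecreasing $C^2$ function $\alpha$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $x\in\mathbb R^N$, put $a_1=1$, $a_i=\alpha(x_{i-1})$ for $i\ge2$, and $b_i=-\arctan x_i$. With $y=(y^{(1)},\dots,y^{(N)})\in(\mathbb R^m)^N$, let
$$\bar f=\sum_{i=1}^N\Big[-U_m(a_i,b_i,y^{(i)})+\tfrac{1-u_1}2(a_i^2+b_i^2)-2u_ma_i+\tfrac{u_m}2\min\{x_i,0\}^2\Big].$$
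By (19), its primal function is
$$\bar\Phi(x)=u_m\sum_{i=1}^N\Big[-a_i(2+\arctan x_i)+\tfrac12\min\{x_i,0\}^2\Big].$$
Thus $\bar\Phi(0)-\inf\bar\Phi\le4N$. If $x_N=0$, the first index $i$ with $x_i<1$ has $a_i=1$, so
$$\partial_i\bar\Phi\le u_m\big(-(1+x_i^2)^{-1}+\min\{x_i,0\}\big)\le-1/46.$$

Set $f(x,y)=E\bar f(x/s_x,y/s_y)$ with $s_y^2=E/(\mu m)$. This is $\mu$-strongly concave in $y$. The function $\phi'$ is bounded and Lipschitz, and $\alpha$ and $\arctan$ are bounded together with two derivatives. Each coordinate occurs in boundedly many terms. So $\bar f$ is the sum of an $O(1)$-smooth function and an $O(m)$-smooth function of $y$ alone. It follows that $f$ is $C_2(E/s_x^2+\mu m^2)$-smooth for an absolute constant $C_2\ge81$.

Take $s_x^2=2C_2E/L$, and restrict to
$$m\le\bar m:=\big\lfloor\sqrt{\kappa/(8C_2)}\big\rfloor.$$
We have $\bar m\ge1$ for $\kappa\ge8C_2$. Then $f$ is $L$-smooth, its primal gap is at most $4NE$, and
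$$x_N=0\ \Longrightarrow\ \|\nabla\Phi(x)\|\ge c\sqrt{LE}.\tag{20}$$
Order the coordinates as $y^{(1)},x_1,y^{(2)},x_2,\dots,x_N$. Call the $R=Nm$ dual coordinates *gates*.

**Instance II.** For $x\in\mathbb R$, $y\in\mathbb R^{2m}$, $m\le\bar m$ and $s_y^2=E/(2\mu m)$, let
$$f(x,y)=-E\,U_{2m}(1,0,y/s_y)+\frac L{2\sqrt m}\,x\sum_{j>m}y_j.$$
Each of the two terms is $L/2$-smooth, and $f$ is $\mu$-strongly concave in $y$. Since $\Phi(0)\le0$ and $\Phi(x)\ge f(x,0)=-E/2$, the gap is at most $E/2$. Every coordinate of the maximizer at $x=0$ is at least $s_y/23$. Hence
$$|\Phi'(0)|\ge Ls_y\sqrt m/46\ge c\sqrt{\kappa LE}.\tag{21}$$
Order the coordinates as $y_1,\dots,y_{2m},x$. The gates are the first $R=m$ of them.

**Chain property.** Let $G=9\sqrt{\mu mE}$. In both instances, if a point vanishes from some gate onward, its gradient vanishes after that gate and has magnitude at most $G$ at it. This follows from $\phi'(0)=\alpha(0)=\alpha'(0)=\arctan0=0$ and $|\phi'|\le6$. In Instance I, the vanishing statement holds for every coordinate in place of a gate. In particular, $\|\nabla f(0,0)\|\le G\le\sqrt{L\Delta}$ when $E\le\Delta$.

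### E.3 The Delaying Oracle

Let $n$ be a positive integer with $T<Rn$ and $2Gn\le\omega(n)$. In round $t$, call gate $j=\lfloor t/n\rfloor+1$ the *current gate*, and call the coordinates before it *released*. Assume for now that the queries and the output vanish on unreleased coordinates.

Let $r_t$ be the projection of the true gradient in round $t$ onto the current gate, with $r_t=0$ for $t\le0$. Set
$$e_t=r_{t-n}-r_t.$$
By the chain property, $\|r_t\|\le G$, and every answer is supported on released coordinates. After cancellation, $e(I)$ has at most $2\min\{|I|,n\}$ terms. Since $\omega$ is a modulus,
$$\|e(I)\|\le2G\min\{|I|,n\}\le\omega(|I|).$$
The last gate is never released, so the output obeys (20) or (21).

For Instance I with $T\le Nm$, we may instead use zero errors and release one coordinate after each query. Then $x_N$ is never released, and (20) again applies.

To enforce the support assumption against an arbitrary deterministic algorithm, add $T+1$ dimensions to each variable and use
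$$f(X^\top x,Y^\top y)-\tfrac\mu2\|y-YY^\top y\|^2,$$
where $X$ and $Y$ have orthonormal columns. Smoothness and strong concavity are preserved, and the primal function is $\Phi(X^\top x)$. Fix each column only when its coordinate is released, orthogonal to the earlier columns and to all queries so far. Fix the remaining columns at the end, orthogonal also to the output. Each answer depends only on columns already fixed, so the transcript is consistent with the final function. The errors are embedded isometrically.

### E.4 Choice of Parameters

Assume $\omega\not\equiv0$, since otherwise (24) below suffices. Given $B\in[\sqrt\kappa,T]$, let $m_*$ attain the maximum in $\nu_\omega(B)$. Set
$$m=\min\{m_*,\bar m\}\ge cm_*,\qquad n=\lfloor B/m\rfloor+1,\qquad E_B=\frac1{\mu m}\Big(\frac{\omega(n)}{18n}\Big)^2.$$
Any $E\le E_B$ satisfies $2Gn\le\omega(n)$. Since $B/m_*\le B/m<n\le2B/m$, we have $\sqrt{\mu E_B}\ge c\,\nu_\omega(B)$.

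Let $\mathcal E$ be the worst-case value of $\|\nabla\Phi(\hat x)\|$. Instance I with $N=\lfloor T/B\rfloor+1$ and $E=\min\{E_B,\Delta/(4N)\}$ gives
$$\mathcal E\ge c\min\{\sqrt{L\Delta B/T},\ \sqrt\kappa\,\nu_\omega(B)\}.\tag{22}$$
Instance II with $B=T$ and $E=\min\{E_T,\Delta\}$ gives
$$\mathcal E\ge c\min\{\kappa\,\nu_\omega(T),\ \sqrt{L\Delta}\}.\tag{23}$$
Instance I without errors, with $m=\bar m$, $N=\lceil T/\bar m\rceil$ and $E=\Delta/(4N)$, gives
$$\mathcal E\ge c\sqrt{\sqrt\kappa L\Delta/T}.\tag{24}$$

The two functions of $B$ in (22) are continuous. The first is increasing and the second is nonincreasing, so one of three cases occurs.

- They are equal at some $B\in[\sqrt\kappa,T]$. Then (22) is at least a constant times their sum at that $B$.
- The first is larger at $B=\sqrt\kappa$. Then (24) is at least a constant times their sum there.
- The first is smaller at $B=T$. Then (22) gives $\mathcal E\ge c\sqrt{L\Delta}$.

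Combining each case with (23) yields $\mathcal E\ge c\min\{\mathcal R_\omega(T),\sqrt{L\Delta}\}$. ∎
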